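\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tL}{\tilde{\Lambda}}
\newcommand{\ttau}{\tilde{\tau}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Scaling Limit for Single-Layer GAN Models with Multi-Feature Discriminators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single-layer GAN trained on spiked covariance data is an online method for learning a subspace. The main theorem of Bond and Do\u{g}an (2024) describes this training in dimension $n$: the overlaps between the true, generator and discriminator features follow a deterministic ODE, with expected error $O(n^{-1/2})$ on bounded time intervals. We give a self-contained proof in three short lemmas. It treats the Gram matrix of all the features as one object, and uses the fact that this matrix never leaves a fixed compact convex set. No moment estimates for individual weights, stopping times or imported limit theorems are needed, and the delocalization assumption can be dropped. We prove the theorem in the form given to it by its authors in 2026, in which two matrix products are reordered. The 2024 ordering gives the same trajectory in the diagonal case, and we show that it is false in general.
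\end{abstract}

\section{Introduction}

Recovering a low-dimensional subspace from a stream of noisy samples is a basic problem of high-dimensional learning. A generative adversarial network (GAN) \cite{gan} with a linear generator addresses it indirectly, by adjusting its own subspace until a discriminator cannot tell generated samples from real ones. Wang, Hu and Lu \cite{whl} found that for a discriminator with one feature, this process is described in high dimension by an ordinary differential equation (ODE). The main theorem of Bond and Do\u{g}an \cite[Theorem 4.3]{bd24} is the corresponding result for a discriminator with as many features as the generator.

The argument of \cite{bd24} is a sketch in six lemmas. It quotes a stochastic approximation result from \cite{wel} and checks its five hypotheses, with the help of four lemmas from the supplement of \cite{whl}. This involves propagating fourth moments of the individual weights through training, and then estimating each block of overlaps separately.

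Our proof works with the whole Gram matrix $M$ of the features. A gradient step changes it to $M+\Delta$, and normalizing the weights then gives a matrix $M'$ with
\[
BM'B=M+\Delta,
\]
where $B$ is the square root of a block-diagonal part of $M+\Delta$. We do not solve this equation for $M'$. Since $M'$ is known in advance to be bounded, the equation as it stands shows that $M'-M$ is a linear function of $\Delta$ up to an error $C\|\Delta\|^2$, for every $\Delta$, however large. So there is no exceptional event to control, and all we need is the mean of $\Delta$ and a bound on its second moment. A scalar recursion for the squared error finishes the proof.

Two points in the statement of \cite{bd24} need care. The limit of infinite regularization has to be given a meaning as an algorithm, and the products printed as $H_tQ_t$ and $H_tR_t$ have to be $Q_tH_t$ and $R_tH_t$. On both points we follow the authors' own later formulation \cite[Theorem 5]{bd26}.

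This paper contributes the following.
\begin{enumerate}
\item We prove the theorem, with its rate $n^{-1/2}$ and with global existence and uniqueness for the ODE, using only linear algebra, elementary moment inequalities and the Picard--Lindel\"of theorem.
\item We show by an explicit example that the reordering of the products is necessary.
\item We observe that the same proof needs no delocalization and allows unequal numbers of features.
\end{enumerate}

\section{Related Work}

\subsection{Solvable GAN dynamics}
The model, the distinction between microscopic and macroscopic states, and the single-feature ODE are due to Wang, Hu and Lu \cite{whl}. The multi-feature ODE is due to Bond and Do\u{g}an \cite{bd24}. In \cite{bd26}, the same authors write the normalization steps explicitly, state the ODE with the products in the order used here, and allow latent variables with non-zero means. Theorem~\ref{thm:main} below contains that version too. The main text of \cite{bd26} lists delocalization among the conditions used in the proof, and refers to an appendix for a sketch. Our comparison with \cite{bd26} rests on this description; we have not examined that appendix.

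\subsection{Subspace learning and scaling limits}
Wang, Eldar and Lu \cite{wel} obtain ODE limits with rate $n^{-1/2}$ for Oja's method, GROUSE and PETRELS. Oja's method has the same orthonormalization step as the discriminator here. Their analysis works with the inverse square root in that step, and adds a test that skips the update when the matrix to be inverted is nearly singular. The first-order expansion of this step is standard in optimization on manifolds \cite{ams}. Lemma~\ref{lem:norm} is a version of it for Gram matrices that holds for steps of any size.

General limit theorems for summary statistics of stochastic gradient descent are proved in \cite{bgj,cpps}, and Gheissari and Jagannath \cite{gj} use delocalization to pass from Gaussian to non-Gaussian data. We use none of these results. The passage from a one-step mean error and a one-step mean-square error to a global bound, in Lemma~\ref{lem:ode}, is a classical idea that we take from Milstein's convergence theorem \cite{milstein}. Related second-moment arguments for Markov chains appear in \cite{dn,armbruster}. We prove the case we need.

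\section{Background and problem formulation}

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\diag(A)$ is the diagonal part of $A$, and $\oplus$ forms block-diagonal matrices. The number of features $d$, the learning rates $\tau,\ttau>0$ and the noise levels $\eta_T,\eta_G\ge0$ are fixed as $n$ grows.

\subsection{Data model and generator}
The real and generated samples at step $k$ are
\begin{equation}\label{eq:data}
y_k=Uc_k+\sqrt{\eta_T}\,a_k,\qquad \tilde y_k=V_k\tilde c_k+\sqrt{\eta_G}\,\tilde a_k .
\end{equation}
The matrix $U\in\R^{n\times d}$ has orthonormal columns, $V_k\in\R^{n\times d}$ holds the generator weights, and $a_k,\tilde a_k\in\R^n$ are noise. The latent vectors $c_k,\tilde c_k\in\R^d$ have second moments $\Lambda=\E\, c_kc_k^T$ and $\tL=\E\,\tilde c_k\tilde c_k^T$. They need not be centered.

\subsection{Discriminator and training procedure}\label{sec:training}
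The discriminator has weights $W\in\R^{n\times d}$. It ascends, and the generator descends, the loss $\frac12\|W^Ty\|^2-\frac12\|W^T\tilde y\|^2$. With $z_k=W_k^Ty_k$ and $\tilde z_k=W_k^T\tilde y_k$, the gradient steps are
\begin{equation}\label{eq:grad}
\hat V=V_k+\frac{\ttau}{n}W_k\tilde z_k\tilde c_k^T,\qquad
\hat W=W_k+\frac{\tau}{n}\bigl(y_kz_k^T-\tilde y_k\tilde z_k^T\bigr).
\end{equation}
In \cite{bd24} the loss also has a penalty of strength $\lambda$, and the theorem concerns $\lambda\to\infty$ with $W$ kept orthonormal. In that limit the penalty becomes the constraint that the columns have unit length \cite[Example 1]{whl}. As specified in \cite[Section 3.2]{bd26}, the constraints are enforced after each step by
\begin{equation}\label{eq:retr}
V_{k+1}=\hat V\,\diag(\hat V^T\hat V)^{-1/2},\qquad W_{k+1}=\hat W(\hat W^T\hat W)^{-1/2}.
\end{equation}
If a column of $\hat V$ vanishes, it is replaced by a fixed unit vector. If $\hat W$ has deficient rank, $W_{k+1}$ is any measurable choice of the orthonormal factor in its polar decomposition. In all cases,
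\begin{equation}\label{eq:polar}
\hat V=V_{k+1}\diag(\hat V^T\hat V)^{1/2},\qquad \hat W=W_{k+1}(\hat W^T\hat W)^{1/2}.
\end{equation}

\section{The limiting ODE}

We use the terminology of \cite{whl,bd24}.

\begin{definition}
The \emph{microscopic state} after $k$ steps is $X_k=[U,V_k,W_k]\in\R^{n\times 3d}$.
\end{definition}

\begin{definition}
The \emph{macroscopic state} is its Gram matrix, whose $d\times d$ blocks are named by
\[
M_k=X_k^TX_k=\begin{bmatrix} I&P_k&Q_k\\ P_k^T&S_k&R_k\\ Q_k^T&R_k^T&Z_k\end{bmatrix}.
\]
\end{definition}

\subsection{Macroscopic dynamics}
The assumptions are numbered as in \cite{bd24,bd26}.
\begin{enumerate}
\item[(A.1)] Each of the sequences $(c_k)$ and $(\tilde c_k)$ is i.i.d., with a fixed law whose moments are all finite.
\item[(A.2)] Each of the sequences $(a_k)$ and $(\tilde a_k)$ is i.i.d.\ $\mathcal N(0,I_n)$. The four sequences and $X_0$ are independent.
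\item[(A.3)] The loss is quadratic and $\lambda=\infty$. That is, the generator has unit columns, and training follows \eqref{eq:grad}--\eqref{eq:retr}.
\item[(A.4)] (Delocalization.) Every entry of $X_0$ has fourth moment at most $C/n^2$.
\item[(A.5)] There is a fixed deterministic matrix $M_0^*$ with $\E\|M_0-M_0^*\|\le C/\sqrt n$.
\item[(A.6)] The discriminator satisfies $W_k^TW_k=I$ for all $k\ge0$.
\end{enumerate}
We list (A.4) only for comparison.

\begin{theorem}\label{thm:main}
Assume \textup{(A.1)--(A.3)}, \textup{(A.5)} and \textup{(A.6)}. Consider the system
\begin{equation}\label{eq:ode}
\begin{aligned}
\dot P&=\ttau\,(QR^T\tL+PL),\\
\dot Q&=\tau\,(\Lambda Q-P\tL R+QH),\\
\dot R&=\tau\,(P^T\Lambda Q-S\tL R+RH)+\ttau\,(\tL+L)R,\\
\dot S&=\ttau\,(RR^T\tL+\tL RR^T+SL+LS),\qquad \dot Z=0,
\end{aligned}
\end{equation}
for the blocks of a symmetric matrix $M(t)$ with upper left block $I$, where
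\begin{equation}\label{eq:LH}
\begin{aligned}
L&=-\diag(RR^T\tL),\\
H&=\Bigl(1-\frac{\tau\eta_G}{2}\Bigr)R^T\tL R-\Bigl(1+\frac{\tau\eta_T}{2}\Bigr)Q^T\Lambda Q-\tau\frac{\eta_G^2+\eta_T^2}{2}I .
\end{aligned}
\end{equation}
It has a unique solution on $[0,\infty)$ with $M(0)=M_0^*$. For every $T>0$ there is a constant $C(T)$, independent of $n$, such that
\begin{equation}\label{eq:main}
\max_{0\le k\le nT}\E\,\|M_k-M(k/n)\|\le\frac{C(T)}{\sqrt n}.
\end{equation}
\end{theorem}

The complete proof is in Appendix~\ref{app:proof}.

\subsection{Order of the products}
The system printed in \cite{bd24} has $HQ$ and $HR$ where \eqref{eq:ode} has $QH$ and $RH$. Suppose first that $\Lambda$, $\tL$ and the blocks of $M_0^*$ are diagonal. The two vector fields agree on the linear space of matrices with diagonal blocks, and they map this space to itself. The two systems then have the same solution, so Theorem~\ref{thm:main} gives the statement as printed.

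In general the printed statement fails. Take $d=2$, $\Lambda=\tL=I$, $\eta_T=\eta_G=1$ and $\tau=0.2$. Let $f_1,\dots,f_6\in\R^n$ be orthonormal vectors with entries of size at most $\sqrt{2/n}$, for instance from the discrete cosine basis, and put
\[
U=[f_1,f_2],\qquad V_0=[f_3,f_4],\qquad W_0=\bigl[f_5,\tfrac12(f_1+\sqrt3f_6)\bigr].
\]
With Gaussian latent vectors, (A.1)--(A.6) all hold. At a state with
\[
P=R=0,\qquad S=Z=I,\qquad Q=\begin{bmatrix}0&x\\0&0\end{bmatrix},
\]
we have $Q^2=0$, and hence $HQ=-1.1\,Q^TQ^2-0.2\,Q=-0.2\,Q$. The solution of the printed system therefore keeps this form, with $x(0)=\frac12$ and $\dot x=0.16\,x$. This gives $x(10)=e^{1.6}/2>2$. But each entry of $Q_k$ is an inner product of unit vectors, so the error at $k=10n$ exceeds $1$ for every $n$. The only property of the training used here is (A.6), so no other reading of $\lambda\to\infty$ can restore the printed order.

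\section{Unequal numbers of features}
Suppose that $U$, $V_k$ and $W_k$ have $d$, $p$ and $q$ columns, for arbitrary fixed $d,p,q$, and that $\tilde c_k\in\R^p$. Then $L$ is $p\times p$, $H$ is $q\times q$, and every product in \eqref{eq:ode} is defined. Appendix~\ref{app:proof} never uses equality of the widths, so Theorem~\ref{thm:main} and its proof hold with $3d$ replaced by $d+p+q$. There is thus no need to lift the three matrices to a common width, as is done in \cite[Section 6]{bd24}. That section also takes the columns of $U$ to be coordinate vectors. This choice violates (A.4), but it is covered by Theorem~\ref{thm:main}.

\section{Conclusion}
The scaling limit of the multi-feature GAN follows from a deterministic identity for the normalization, the first two moments of one gradient step, and a scalar recursion. Boundedness of the Gram matrix takes the place of all estimates on individual weights. It also makes the expansion of the normalization valid for steps of any size, and it gives global existence for the ODE. The constant $C(T)$ that we obtain is exponential in $T$. We have not addressed bounds uniform in time, or finite $\lambda$.

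\begin{thebibliography}{99}

\bibitem{gan} I. Goodfellow, J. Pouget-Abadie, M. Mirza, B. Xu, D. Warde-Farley, S. Ozair, A. Courville and Y. Bengio. Generative adversarial nets. \emph{Advances in Neural Information Processing Systems}, 2014.

\bibitem{whl} C. Wang, H. Hu and Y. M. Lu. A solvable high-dimensional model of GAN. \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1805.08349.

\bibitem{bd24} A. Bond and Z. Do\u{g}an. Exploring the precise dynamics of single-layer GAN models: leveraging multi-feature discriminators for high-dimensional subspace learning. \emph{Advances in Neural Information Processing Systems}, 2024. arXiv:2411.00498.

\bibitem{wel} C. Wang, Y. C. Eldar and Y. M. Lu. Subspace estimation from incomplete observations: a high-dimensional analysis. arXiv:1805.06834, 2018.

\bibitem{bd26} A. Bond and Z. Do\u{g}an. Solvable high-dimensional GAN dynamics under structured and mismatched second moments. arXiv:2606.27246, 2026.

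\bibitem{ams} P.-A. Absil, R. Mahony and R. Sepulchre. \emph{Optimization Algorithms on Matrix Manifolds}. Princeton University Press, 2008.

\bibitem{bgj} G. Ben Arous, R. Gheissari and A. Jagannath. High-dimensional limit theorems for SGD: effective dynamics and critical scaling. arXiv:2206.04030, 2022.

\bibitem{cpps} E. Collins-Woodfin, C. Paquette, E. Paquette and I. Seroussi. Hitting the high-dimensional notes: an ODE for SGD learning dynamics on GLMs and multi-index models. arXiv:2308.08977, 2023.

\bibitem{gj} R. Gheissari and A. Jagannath. Universality of high-dimensional scaling limits of stochastic gradient descent. arXiv:2512.13634, 2025.

\bibitem{milstein} G. N. Milstein. A theorem on the order of convergence of mean-square approximations of solutions of systems of stochastic differential equations. \emph{Theory of Probability and its Applications}, 32(4):738--741, 1987.

\bibitem{dn} R. W. R. Darling and J. R. Norris. Differential equation approximations for Markov chains. \emph{Probability Surveys}, 5:37--79, 2008.

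\bibitem{armbruster} B. Armbruster. A simple and general proof for the convergence of Markov processes to their mean-field limits. arXiv:1602.05224, 2016.

\end{thebibliography}

\appendix

\section{Proof of the main theorem}\label{app:proof}

The letter $C$ denotes deterministic constants that may change from line to line and do not depend on $n$, $k$ or $T$. We first reduce the theorem to two estimates on a single step.

\begin{lemma}[From one step to the trajectory]\label{lem:ode}
Let $\cK$ be a compact convex subset of a Euclidean space, and let $\phi$ be a polynomial vector field on that space. For each large $n$, let $(M_k)$ be an adapted process with values in $\cK$, and write $\E_k$ for conditional expectation at time $k$. Suppose that \textup{(A.5)} holds and that
\begin{equation}\label{eq:step}
\bigl\|\E_k(M_{k+1}-M_k)-\tfrac1n\phi(M_k)\bigr\|\le Cn^{-3/2},\qquad
\E_k\|M_{k+1}-M_k\|^2\le Cn^{-2}.
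\end{equation}
Then $\dot M=\phi(M)$, $M(0)=M_0^*$ has a unique solution on $[0,\infty)$, and \eqref{eq:main} holds.
\end{lemma}

\begin{proof}
Let $\psi=\phi\circ\Pi$, where $\Pi$ is the nearest-point projection onto $\cK$. Then $\psi$ is bounded and Lipschitz, and it equals $\phi$ on $\cK$. So $\dot M=\psi(M)$, $M(0)=M_0^*$ has a global solution, and
\[
\bigl\|M(t+\tfrac1n)-M(t)-\tfrac1n\psi(M(t))\bigr\|\le Cn^{-2}.
\]
Put $e_k=M_k-M(k/n)$ and $D_k=e_{k+1}-e_k$. By \eqref{eq:step},
\[
\|\E_kD_k\|\le\frac Cn\bigl(\|e_k\|+n^{-1/2}\bigr),\qquad \E_k\|D_k\|^2\le\frac C{n^2}.
\]
Let $u_k=\|e_k\|^2+1/n$. Since $2\|e_k\|n^{-1/2}\le u_k$,
\begin{equation}\label{eq:rec}
\E_ku_{k+1}=u_k+2\langle e_k,\E_kD_k\rangle+\E_k\|D_k\|^2\le(1+C/n)\,u_k .
\end{equation}
Thus $\E_0u_k\le e^{CT}u_0$ for $k\le nT$. Jensen's inequality and (A.5) give
\[
\E\|e_k\|\le\E\sqrt{\E_0u_k}\le e^{CT/2}\bigl(\E\|e_0\|+n^{-1/2}\bigr)\le C(T)/\sqrt n .
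\]
As $M_k\in\cK$, the distance from $M(k/n)$ to $\cK$ is at most $\E\|e_k\|$. Taking $k=\lfloor nt\rfloor$ and $n\to\infty$ shows that $M(t)\in\cK$ for every $t$. Hence $M$ solves $\dot M=\phi(M)$. The solution is unique because $\phi$ is locally Lipschitz.
\end{proof}

We apply this in the space of symmetric $3d\times3d$ matrices. Let $\phi$ be the right side of \eqref{eq:ode}, with upper left block zero. For a matrix $A$ with $d\times d$ blocks $A_{ij}$, let $\pi(A)$ keep the entries that the constraints fix, and define $\cK$ accordingly:
\[
\pi(A)=A_{11}\oplus\diag(A_{22})\oplus A_{33},\qquad
\cK=\{M\succeq0:\ \pi(M)=I\}.
\]
The set $\cK$ is closed and convex, and $\|M\|\le\tr M=3d$ on it. By (A.3) and (A.6), it contains every $M_k$. From now on, $\E_k$ is expectation given $X_0$ and the samples drawn before step $k$.

Fix $k$ and drop it from the notation. Write $\hat X=[U,\hat V,\hat W]$ and $\Delta=\hat X^T\hat X-M$. The identities \eqref{eq:polar} say that $\hat X=X_{k+1}B$ with $B=\pi(\hat X^T\hat X)^{1/2}$. Therefore $M'=M_{k+1}$ satisfies
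\begin{equation}\label{eq:key}
BM'B=M+\Delta,\qquad B^2=I+\pi(\Delta),\qquad B\succeq0 .
\end{equation}
Define the linear map
\[
\cT_M(A)=A-\tfrac12\pi(A)M-\tfrac12M\pi(A),
\]
and note that $\|\cT_M(A)\|\le(1+3d)\|A\|$.

\begin{lemma}[Normalization]\label{lem:norm}
If $M,M'\in\cK$ satisfy \eqref{eq:key}, then
\[
\|M'-M\|\le C\|\Delta\|,\qquad \|M'-M-\cT_M(\Delta)\|\le C\|\Delta\|^2 .
\]
\end{lemma}

\begin{proof}
If $\|\Delta\|>1$, both bounds follow from $\|M'-M\|\le6d$. So let $\|\Delta\|\le1$, and put $\Theta=B-I$. Each eigenvalue $b\ge0$ of $B$ satisfies $|b-1|\le|b^2-1|$, so $\|\Theta\|\le\|\pi(\Delta)\|\le\|\Delta\|$. Expanding \eqref{eq:key} gives
\[
M'-M=\Delta-\Theta M'-M'\Theta-\Theta M'\Theta,\qquad \pi(\Delta)=2\Theta+\Theta^2 .
\]
The first identity proves the first bound. Together, the two identities give
\[
M'-M-\cT_M(\Delta)=-\Theta(M'-M)-(M'-M)\Theta-\Theta M'\Theta+\tfrac12(\Theta^2M+M\Theta^2),
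\]
and each term on the right has norm at most $C\|\Delta\|^2$.
\end{proof}

\begin{lemma}[Gradient step]\label{lem:grad}
We have
\[
\E_k\|\Delta\|^2\le Cn^{-2},\qquad \bigl\|\cT_M(\E_k\Delta)-\tfrac1n\phi(M)\bigr\|\le Cn^{-3/2}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:grad}, $\hat X=X+G/n$ with $G=[\,0,\ \ttau W\tilde z\tilde c^T,\ \tau(yz^T-\tilde y\tilde z^T)\,]$. Hence
\[
n\Delta=X^TG+G^TX+\tfrac1nG^TG .
\]

\emph{Size.} Write $\xi=\cO(r)$ if $\E_k\|\xi\|^m\le C_mr^m$ for every $m\ge1$. By Cauchy--Schwarz, such bounds can be multiplied. The columns of $X$ are unit vectors, so each coordinate of $X^Ta$ and $X^T\tilde a$ is conditionally standard Gaussian. With (A.1), this shows that $X^Ty$ and $X^T\tilde y$ are $\cO(1)$. So are their subvectors $z,\tilde z$, and hence so is $X^TG$.

Each of $\|a\|^2-n$, $\|\tilde a\|^2-n$ and $a^T\tilde a$ is a sum of $n$ i.i.d.\ centered variables with all moments finite. Such a sum is $\cO(\sqrt n)$, since at most $C_mn^m$ terms in its $2m$-th power have non-zero mean. Expanding \eqref{eq:data}, we get
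\[
\|y\|^2=n\eta_T+\cO(\sqrt n),\qquad \|\tilde y\|^2=n\eta_G+\cO(\sqrt n),\qquad y^T\tilde y=\cO(\sqrt n).
\]
The symmetric matrix $G^TG$ has first block row zero. Its second block row is $\ttau\,\tilde c\tilde z^TW^TG$, which is $\cO(1)$ because $W^TG$ is part of $X^TG$. Its $(3,3)$ block is
\[
\tau^2\bigl(\|y\|^2zz^T+\|\tilde y\|^2\tilde z\tilde z^T-(y^T\tilde y)(z\tilde z^T+\tilde zz^T)\bigr).
\]
Consequently,
\begin{equation}\label{eq:delta}
n\Delta=X^TG+G^TX+\bigl(0\oplus0\oplus\tau^2(\eta_Tzz^T+\eta_G\tilde z\tilde z^T)\bigr)+\cO(n^{-1/2}).
\end{equation}
In particular $n\Delta=\cO(1)$, which gives the first claim.

\emph{Mean.} From \eqref{eq:data} and independence,
\[
\E_k\,yy^T=U\Lambda U^T+\eta_TI,\qquad \E_k\,\tilde y\tilde y^T=V\tL V^T+\eta_GI,\qquad \E_k\,\tilde y\tilde c^T=V\tL .
\]
Put $\delta=\eta_T-\eta_G$. Averaging \eqref{eq:delta} gives $\|n\E_k\Delta-A\|\le Cn^{-1/2}$ for $A=J+J^T+(0\oplus0\oplus N)$, where
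\begin{gather*}
J=X^T\E_kG=\begin{bmatrix}
0&\ttau QR^T\tL&\tau(\Lambda Q-P\tL R+\delta Q)\\
0&\ttau RR^T\tL&\tau(P^T\Lambda Q-S\tL R+\delta R)\\
0&\ttau R^T\tL&\tau(Q^T\Lambda Q-R^T\tL R+\delta I)
\end{bmatrix},\\
N=\tau^2\bigl(\eta_TQ^T\Lambda Q+\eta_GR^T\tL R+(\eta_T^2+\eta_G^2)I\bigr).
\end{gather*}
Comparing with \eqref{eq:LH}, we read off
\[
\tfrac12\pi(A)=0\oplus(-\ttau L)\oplus\tau(\delta I-H).
\]
The $(1,1)$ and $(3,3)$ blocks of $\cT_M(A)$ vanish, because $M_{11}=M_{33}=I$. The remaining blocks on and above the diagonal are
\begin{align*}
(1,2)&:\ J_{12}+\ttau PL, &
(2,2)&:\ J_{22}+J_{22}^T+\ttau(LS+SL),\\
(1,3)&:\ J_{13}+\tau Q(H-\delta I), &
(2,3)&:\ J_{23}+J_{32}^T+\ttau LR+\tau R(H-\delta I).
\end{align*}
The terms containing $\delta$ cancel, and what is left is the right side of \eqref{eq:ode}. Thus $\cT_M(A)=\phi(M)$, which gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
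The map $\cT_M$ is linear and determined at time $k$, so it commutes with $\E_k$. By Lemma~\ref{lem:norm}, both
\[
\|\E_k(M'-M)-\cT_M(\E_k\Delta)\|\qquad\text{and}\qquad \E_k\|M'-M\|^2
\]
are at most $C\,\E_k\|\Delta\|^2$. Lemma~\ref{lem:grad} now yields \eqref{eq:step}, and Lemma~\ref{lem:ode} applies.
\end{proof}

\begin{remark}
The maximum in \eqref{eq:main} can be moved inside the expectation. By \eqref{eq:rec}, the sequence $(1+C/n)^{-k}u_k$ is a non-negative supermartingale. Its maximal inequality bounds the probability, given $X_0$, that $\max_{k\le nT}\|e_k\|\ge s$ by $\min(1,e^{CT}u_0/s^2)$. Integrating over $s>0$ and averaging over $X_0$ gives
\[
\E\max_{0\le k\le nT}\|M_k-M(k/n)\|\le2e^{CT/2}\,\E\sqrt{u_0}\le C(T)/\sqrt n .
\]
\end{remark}

\end{document}
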